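# The Price of Truthful Reporting in Social-Aware Data Collection with Unknown Correlation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much accuracy a data collector must give up to obtain truthful reports when she knows the social network but not the data correlation. The setting is the two-stage game of Liao, Chen, and Huang, extended to unbounded $k$-dimensional data. Each reporter may apply any unbiased randomizer. He weighs the squared error of the published result against the mutual information it leaks about himself and his friends.

For the sum query, we consider all mechanisms under which truthful reporting is an exact equilibrium for every finitely supported data distribution. We prove that their optimal worst-case mean squared error is $\Theta(\beta k^{3/2})$, where $\beta$ is the largest ratio of a reporter's total social weight to his accuracy weight. When the reporters' data lie in $q$ distinct subspaces, as in regression, a convex program determines the optimum within a factor $O(\sqrt{\log 4q})$.

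Gaussian noise is never truthful in this sense, however large its variance. Yet with variance $\beta$ per coordinate, every Nash equilibrium has error at most $5\beta k/4$ for any number of reporters, and an equilibrium exists for every finitely supported distribution. For the sum query, insisting on truthful reports therefore costs a factor $\Omega(\sqrt k)$.

## 1 INTRODUCTION

When personal data are correlated, a published statistic can expose both the people who contributed to it and their friends. A reporter who cares about either may perturb his data. The collector can discourage this by adding noise to the result herself.

Liao, Chen, and Huang [1] modeled this interaction as a Stackelberg game with a scalar sum query, a known Gaussian correlation model, and Gaussian noise on both sides. They showed that the collector should add just enough noise to make everyone truthful. Their simulations also suggested that she needs accurate knowledge of the social network much more than of the correlation.

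These findings suggest an appealing design: calibrate the noise to the social network alone, and obtain truthful reports whatever the correlation. To evaluate it, we must let the collector use any mechanism and let the reporters adapt their noise to their data. We must also allow high-dimensional data, such as gradients or regression statistics. This leads to two questions. *(1) What is the least error at which truthful reporting can be guaranteed without knowing the correlation? (2) Is that guarantee worth its cost?*

We answer both when privacy loss is mutual information, reporters use unbiased randomizers, and the data domain is unbounded. Call a mechanism *robustly truthful* if truthful reporting is an exact Nash equilibrium for every finitely supported data distribution. Our contributions are the following.

- *The optimal truthful mechanism.* For the $k$-dimensional sum query, every robustly truthful mechanism has worst-case mean squared error at least $\beta k^{3/2}/840$. A multivariate Laplace mechanism has error $\beta\sqrt k\,(k+1)$ and makes truthfulness dominant (Theorem 2).

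- *General linear analyses.* When the reporters' data lie in $q$ distinct subspaces, a convex program determines the optimal error within a factor $O(\sqrt{\log 4q})$ (Theorem 3).

- *Equilibria of the Gaussian mechanism.* Gaussian noise is never robustly truthful (Proposition 1). Nevertheless, at variance $\beta$ all its equilibria have error at most $5\beta k/4$, and equilibria exist for finitely supported distributions (Theorem 1).

- *The cost of truthfulness.* For the sum query, tolerating perturbed reports improves the worst-case error by a factor of at least $\sqrt k/1050$ over every robustly truthful mechanism (Corollary 1). So the recommendation of [1] to make everyone truthful does not carry over to unknown correlation in high dimension.

Section 2 reviews earlier work, and Section 3 gives the model. Sections 4 and 5 treat the reporters and the collector, respectively. Section 6 discusses the value of network information, and Section 7 concludes. The longer proofs are in Section 8.

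## 2 RELATED WORK

Several studies let individuals choose how much noise to add. For example, Chessa et al. in [2] and Gast et al. in [3] treated the accuracy of an estimate as a public good, and Bassily et al. in [4] studied coalitions with endogenous privacy levels. Liao et al. in [1], the closest work, included data correlation and social relationship. In these models a reporter selects a noise level. In ours he selects an entire randomizer, which may depend on his data.

Another line of work puts privacy into the utility function and seeks truthful mechanisms (e.g., [5–8]). Xiao proposed mutual information as the privacy cost in an early version of [5]. Nissim et al. in [7] pointed out that this cost depends on the strategy that the observer attributes to the agent. We take the randomizers to be known to the observer, as the noise variances are in [1]. Chen et al. in [6, Lemma 5.2] bounded a change in privacy cost by a likelihood-ratio term times a statistical distance. Our Lemma 1 is a second-order analogue of that bound.

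The error of linear queries has been studied extensively when differential privacy is imposed as a constraint (e.g., [9–11]). For a sum with unit Euclidean sensitivity and fixed privacy parameters, the Gaussian mechanism has squared error of order $k$, while pure differential privacy requires order $k^2$ [9]. Our constraint comes from incentives and gives the intermediate order $k^{3/2}$. The Laplace noise we use is the Euclidean $K$-norm mechanism of Hardt and Talwar [9], and optimizing the noise covariance follows [10, 11]. Our equilibrium analysis uses the regularity of Gaussian-smoothed densities, as Polyanskiy and Wu did in [15].

Finally, Feng and Hartline in [12] introduced the *revelation gap*, the loss from requiring a prior-independent mechanism to be truthful. Constant gaps are known for auctions and pricing [12, 13]. Hartline in [14] describes a bilateral exchange setting where truthful mechanisms have no nontrivial guarantee. Those results concern approximation ratios. Ours is a polynomial gap in worst-case estimation error.

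## 3 SYSTEM MODEL

This section describes the decisions of the two sides, the reporters' utilities, and the resulting game. Logarithms are natural and $|\cdot|$ is the Euclidean norm. We write $I$ for mutual information, $h$ for differential entropy, and $D$ for relative entropy.

### 3.1 Problem Setting

There is a finite set $\mathcal T$ of individuals and a fixed set $\mathcal R\subseteq\mathcal T$ of reporters. Individual $i$ holds data $x_i$ in a known nonzero subspace $E_i\subseteq\mathbb R^k$. The reporters' subspaces together span $\mathbb R^k$. The collector wants to publish

$$\theta(x)=\sum_{j\in\mathcal R}x_j .$$

The *sum query* is the case $E_j=\mathbb R^k$ for all $j$. General subspaces describe other linear analyses. For example, suppose reporter $j$ has public features $a_{jt}$ and private responses $b_{jt}$, and let $x_j=\sum_t b_{jt}a_{jt}$. Then $\theta(x)$ is the sufficient statistic for the coefficients of linear or logistic regression.

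A *prior* is any distribution on $\mathcal X=\prod_{i\in\mathcal T}E_i$ with finite second moments. It specifies the data correlation. The reporters know the prior, and the collector does not.

Reporter $j$ chooses a randomizer that turns $x_j$ into a report

$$y_j=x_j+V_j\in E_j,\qquad \mathbb E[V_j\mid x_j]=0,\qquad \mathbb E|V_j|^2<\infty .$$

Reporters randomize independently given the data. These strategies include the Gaussian noise of [1], randomized rounding, and debiased randomized response. *Truthful reporting* means $V_j=0$.

A *mechanism* $M$ is any Markov kernel from report profiles to results $Z\in\mathbb R^k$. We write $M_x$ for the law of $Z$ when the reports are the reporters' coordinates of $x\in\mathcal X$, and set

$$\operatorname{err}(M)=\sup_{x\in\mathcal X}\ \mathbb E_{Z\sim M_x}|Z-\theta(x)|^2 .$$

### 3.2 Utility Functions

Reporter $j$ has utility

$$U_j=-r_j\,\mathbb E|Z-\theta(x)|^2-\sum_{i\in\mathcal T}s_{ji}\,I(x_i;Z). \tag{1}$$

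Here $r_j>0$ is his weight on accuracy, and $s_{ji}\ge0$ is his concern for individual $i$, with $s_{jj}>0$. The privacy loss in [1] is a function of a conditional variance, motivated by mutual information. Since our priors need not be Gaussian, we use mutual information itself. Define

$$\beta_j=\frac1{r_j}\sum_{i\in\mathcal T}s_{ji},\qquad \beta=\max_{j\in\mathcal R}\beta_j .$$

### 3.3 Stackelberg Game Formulation

- Stage I: the collector chooses $M$, knowing the subspaces and the weights in (1).
- Stage II: the reporters choose their randomizers simultaneously, knowing $M$ and the prior.

**Definition 1.** *A mechanism is robustly truthful if truthful reporting is a Nash equilibrium (NE) of Stage II under every finitely supported prior. We write $\mathrm{OPT}$ for the infimum of $\operatorname{err}(M)$ over these mechanisms.*

Requiring only finitely supported priors makes the lower bounds stronger. The truthful mechanisms we construct work for all priors. Unbiasedness cannot simply be dropped from the model: if arbitrary misreports are allowed, no mechanism with finite error is robustly truthful (Remark 2).

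## 4 STAGE II: EQUILIBRIA OF THE DATA REPORTERS

In this section, we study additive mechanisms $Z=\sum_{j}y_j+N$, where $N$ is independent noise with mean zero. For these,

$$\mathbb E|Z-\theta(x)|^2=\mathbb E|N|^2+\sum_{j\in\mathcal R}\mathbb E|V_j|^2. \tag{2}$$

We use two standard facts [16]. The first is the Donsker–Varadhan inequality

$$\mathbb E_PF\le D(P\|Q)+\log\mathbb E_Qe^F. \tag{3}$$

The second concerns rare events. Let $B$ be a bit with $\Pr(B=1)=p$, and let $Z$ have law $P$ when $B=1$ and law $Q$ otherwise. Then

$$I(B;Z)\le pD(P\|Q),\qquad \lim_{p\to0}I(B;Z)/p=D(P\|Q). \tag{4}$$

The limit follows from $I(B;Z)\ge pD(P\|pP+(1-p)Q)$ and lower semicontinuity of $D$.

### 4.1 Best Response Analysis

We first give a condition under which perturbing never pays. Let $N$ have finite second moment and density proportional to $e^{-\varphi}$, where $\varphi$ is even and Lipschitz. For $v\in\mathbb R^k$, define

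$$\alpha(v)=\mathbb E|\partial_v\varphi(N)|,\qquad \varepsilon(v)=\operatorname{ess\,sup}|\partial_v\varphi| .$$

These are the average and the largest sensitivity of the log-density along $v$.

**Lemma 1.** *Suppose every $v\in E_j$ is a finite sum $v=\sum_lv_l$ with*

$$\sum_{l,l'}\min\{\alpha(v_l)\varepsilon(v_{l'}),\ \alpha(v_{l'})\varepsilon(v_l)\}\le |v|^2/\beta_j. \tag{5}$$

*Then truthful reporting is a dominant strategy for reporter $j$ under every prior.*

*Proof.* Fix the other reporters' strategies, and let $S$ be $x_j$ plus their reports. We compare $Z=S+N$ with $Z'=S+V_j+N$. Note that $\mathbb E[V_j\mid x,S]=0$.

Fix an individual $i$. Let $p(z)$ be the density of $Z$, and let $p(z\mid u)$ be its density given $x_i=u$. Define

$$\psi(u,z)=\log\frac{p(z\mid u)}{p(z)},\qquad \Psi(u,s)=\mathbb E\,\psi(u,s+N).$$

Both densities are mixtures of translates of the noise density, so $|\partial_b\psi|\le2\varepsilon(b)$. Placing one derivative on $\psi$ and one on the noise density gives

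$$\partial_a\partial_b\Psi(u,s)=\mathbb E\big[\partial_a\varphi(N)\,\partial_b\psi(u,s+N)\big].$$

This is a convolution of an integrable function with a bounded one, so it is continuous in $s$. Its absolute value is at most $2\alpha(a)\varepsilon(b)$. By symmetry of second derivatives, it is also at most $2\alpha(b)\varepsilon(a)$. Hence (5) gives $|\partial_v^2\Psi|\le2|v|^2/\beta_j$ for $v\in E_j$.

For each $z$ we have $\mathbb Ee^{\psi(x_i,z)}=1$. By (3) and Taylor's theorem, in which the linear term has mean zero,

$$I(x_i;Z')\ \ge\ \mathbb E\Psi(x_i,S+V_j)\ \ge\ \mathbb E\Psi(x_i,S)-\frac{\mathbb E|V_j|^2}{\beta_j}\ =\ I(x_i;Z)-\frac{\mathbb E|V_j|^2}{\beta_j}.$$

The expectations are finite because $I(x_i;Z)\le h(Z)-h(N)<\infty$ and $\psi$ is uniformly Lipschitz in $z$. Summing with weights $s_{ji}$, the privacy gain is at most $r_j\mathbb E|V_j|^2$. By (2), this equals the accuracy loss. ∎

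Gaussian noise has $\varepsilon(v)=\infty$, and the conclusion of Lemma 1 fails for it.

**Proposition 1.** *No additive mechanism with nondegenerate Gaussian noise is robustly truthful.*

*Proof.* Let $\Sigma$ be the noise covariance, and choose $u\in E_j$ with $u^\top\Sigma^{-1}u=1$. Let $x_j=tu$, where $t=0$ with probability $p$ and $t=\pm a$ with probability $(1-p)/2$ each. All other data are zero. The result is then equivalent to $t+G$, with $G$ standard normal.

Let $Q$ be the equal mixture of $\mathcal N(a,1)$ and $\mathcal N(-a,1)$, and put

$$F(y)=D(\mathcal N(y,1)\|Q)=\tfrac12(y^2+a^2)-\mathbb E\log\cosh\big(a(y+G)\big).$$

Suppose $j$ reports $\pm u$ at random when $t=0$, and is truthful otherwise. This costs him $p\,r_j|u|^2$. By the chain rule, (4), and convexity of $D$, it lowers $I(x_j;Z)$ by at least $p\,(F(0)-F(1))-o(p)$. Moreover,

$$F(0)-F(1)\ge a\big(\mathbb E|1+G|-\mathbb E|G|\big)-\tfrac12-\log2 ,$$

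which tends to infinity with $a$. So the deviation is profitable for large $a$ and then small $p$. ∎

A rare value midway between two common ones is conspicuous, and moving toward either neighbor helps to hide it. The same configuration drives our lower bound.

### 4.2 Nash Equilibrium Analysis

Although Gaussian noise cannot prevent perturbation, it limits the total amount.

**Theorem 1.** *Let $N\sim\mathcal N(0,\beta I_k)$. Under every prior, every NE satisfies*

$$\sum_{j\in\mathcal R}\mathbb E|V_j|^2\le\frac{\beta k}{4},\qquad\text{and hence}\qquad \mathbb E|Z-\theta(x)|^2\le\frac54\beta k .$$

*An NE exists under every finitely supported prior.*

The proof is in Section 8.1. The bound does not grow with the number of reporters, even if each of them protects different people. In [1], at most one reporter adds noise. Here many may do so, but together they add at most a quarter of what the collector adds.

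## 5 STAGE I: OPTIMAL TRUTHFUL MECHANISM OF THE DATA COLLECTOR

We now optimize over all mechanisms, including nonlinear and biased ones and those whose noise depends on the reports.

### 5.1 The Sum Query

**Theorem 2.** *For the $k$-dimensional sum query,*

$$\frac{\beta k^{3/2}}{840}\ \le\ \mathrm{OPT}\ \le\ \beta\sqrt k\,(k+1).$$

*The upper bound is achieved by additive noise with density proportional to $e^{-\kappa|w|}$, where $\kappa^2=\sqrt k/\beta$. This noise makes truthful reporting dominant under every prior.*

*Proof of the upper bound.* We have $\varepsilon(v)=\kappa|v|$. Since $N/|N|$ is uniform on the sphere, $\alpha(v)\le\kappa|v|/\sqrt k$. Thus (5) holds with a single summand. The norm $|N|$ has a Gamma distribution with shape $k$ and rate $\kappa$, so $\mathbb E|N|^2=k(k+1)/\kappa^2$. ∎

The lower bound is proved in Section 8.2. The idea is to place a rare cluster of data midway between two common clusters, along a random direction. Accuracy forces the relative entropy between outputs to grow by order $k$ from the middle to either end. The Gaussian Poincaré inequality shows that, seen from the middle, the log-likelihoods of the two ends differ by only order $\sqrt k$. Hence, after a step of relative length $\delta$ toward either end, the nearer end provides better cover, and the rare type gains about $\delta k-\sqrt k$ nats. In the same units, the step costs about $\delta^2\operatorname{err}(M)/\beta$. Taking $\delta$ of order $k^{-1/2}$ gives the exponent $3/2$.

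### 5.2 General Linear Analyses

For a positive definite matrix $\Sigma$, let $c_{j,1}\ge c_{j,2}\ge\cdots$ be the eigenvalues of the quadratic form $v^\top\Sigma^{-1}v$ restricted to $E_j$. Consider

$$\Gamma=\inf_{\Sigma\succ0}\ \operatorname{tr}\Sigma\quad\text{subject to}\quad \sum_{i=1}^mc_{j,i}\le\frac{\sqrt m}{\beta_j}\quad(j\in\mathcal R,\ 1\le m\le\dim E_j). \tag{6}$$

This program is convex in $\Sigma^{-1}$, because the trace of the inverse and the sum of the $m$ largest eigenvalues are convex functions.

**Theorem 3.** *If the reporters have $q$ distinct subspaces, then*

$$\frac{\Gamma}{1680}\ \le\ \mathrm{OPT}\ \le\ 144\Big(2+\sqrt{2\log4q}\Big)\,\Gamma .$$

*The upper bound uses additive mechanisms that make truthful reporting dominant under every prior.*

The proof is in Section 8.3. If each reporter holds one scalar, only $m=1$ occurs, and (6) asks for an enclosing ellipsoid of least trace. For the sum query, $\Gamma=\beta k^{3/2}$. In every case the social network enters only through the weighted out-degrees $\sum_is_{ji}$.

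## 6 IMPACT OF NETWORK INFORMATION

For a robustly truthful mechanism, $\operatorname{err}(M)$ is the supremum over finitely supported priors of the expected error at the truthful equilibrium. Theorems 1 and 2 can therefore be compared directly.

**Corollary 1.** *Consider the sum query and the worst case over finitely supported priors.*

1. *A collector who does not know the prior and requires truthful reporting has optimal error $\Theta(\beta k^{3/2})$.*
2. *A collector who does not know the prior and tolerates perturbation can guarantee error at most $5\beta k/4$ in every NE. The ratio of the first error to this one is at least $\sqrt k/1050$.*
3. *A collector who knows the prior can make truthful reporting an NE under that prior, with expected error at most $5\beta k/4$.*

*Proof.* Parts 1 and 2 follow from Theorems 1 and 2. For part 3, take an NE from Theorem 1. The collector applies each reporter's equilibrium randomizer to his report, leaves reports outside his support unchanged, and then runs the Gaussian mechanism. A composition of unbiased randomizers is unbiased. So every deviation in the new game was available in the old one, and none is profitable. ∎

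Correlation information is thus worth a factor $\Omega(\sqrt k)$ to a collector who insists on truthfulness. If she tolerates perturbation, she obtains the guarantee $5\beta k/4$ without that information. Some social information is indispensable for truthfulness: by Theorem 2, no mechanism with finite error is robustly truthful for all values of $\beta$.

## 7 CONCLUSION

We determined the order of the least error at which a collector can guarantee truthful reports for a vector sum without knowing the correlation, when reporters use unbiased randomizers and measure leakage by mutual information. We extended this to linear analyses up to a factor $O(\sqrt{\log4q})$. For sums in high dimension, a Gaussian mechanism that tolerates perturbation is polynomially more accurate.

The constants are not optimized, and the ratio $\sqrt k/1050$ exceeds one only when $k$ is above about $1.1\times10^6$. The lower bound uses exact best responses, rare types, and an unbounded domain. Open problems include the corresponding trade-offs for approximate truthfulness and bounded data, and closing the logarithmic gap in Theorem 3.

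## 8 APPENDIX

We use the following standard facts about $\xi\sim\mathcal N(0,I_m)$ [16, 17].

- *Rate-distortion bound.* Every estimate $\hat\xi$ satisfies $I(\xi;\hat\xi)\ge\frac m2\log\big(m/\mathbb E|\xi-\hat\xi|^2\big)$.
- *Poincaré inequality.* Smooth functions satisfy $\operatorname{Var}f(\xi)\le\mathbb E|\nabla f(\xi)|^2$.
- *Concentration.* For $t\ge0$, we have $\Pr(|\xi|>\sqrt m+t)\le e^{-t^2/2}$. If $\Pr(\xi\in C)\ge1/2$, then $\Pr(\operatorname{dist}(\xi,C)>t)\le e^{-t^2/2}$.

### 8.1 Proof of Theorem 1

**An entropy inequality.** Let $Z$ be a square-integrable vector plus independent noise $N\sim\mathcal N(0,\sigma^2I)$, and let $p$ be its density. Then $\log p(z)+|z|^2/(2\sigma^2)$ is convex, and $\nabla\log p(Z)=-\mathbb E[N\mid Z]/\sigma^2$. For any other vector $\tilde Z$ of the same form on the same probability space, convexity gives

$$h(\tilde Z)\le-\mathbb E\log p(\tilde Z)\le h(Z)-\mathbb E\langle\tilde Z-Z,\nabla\log p(Z)\rangle+\frac{\mathbb E|\tilde Z-Z|^2}{2\sigma^2}. \tag{7}$$

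The same holds conditionally on $x_i$. All these entropies are finite.

**The bound.** Take $\sigma^2=\beta$. Fix an NE with result $Z$, fix a reporter $j$, and write $V=V_j$. Suppose he scales $V$ by $1-\eta$, where $0<\eta<1$. The result becomes $Z_\eta=Z-\eta V$, with conditional density $p_\eta(\cdot\mid x_i)$. Two applications of (7) give

$$h(Z_\eta)-h(Z)\le\eta\,\mathbb E\langle V,\nabla\log p(Z)\rangle+\frac{\eta^2\,\mathbb E|V|^2}{2\beta},$$

$$h(Z\mid x_i)-h(Z_\eta\mid x_i)\le-\eta\,\mathbb E\langle V,\nabla\log p_\eta(Z_\eta\mid x_i)\rangle+\frac{\eta^2\,\mathbb E|V|^2}{2\beta}.$$

Put $Z_1=Z-V$. The gradient of a convex function is monotone, so

$$\big\langle V,\ \nabla\log p_\eta(Z_\eta\mid x_i)-\nabla\log p_\eta(Z_1\mid x_i)\big\rangle\ge-(1-\eta)|V|^2/\beta .$$

Since $\mathbb E[V\mid x,Z_1]=0$, the term evaluated at $Z_1$ vanishes on conditioning on $(x,Z_1)$. Adding the two entropy bounds therefore yields

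$$I(x_i;Z_\eta)-I(x_i;Z)\le\frac\eta\beta\Big(\mathbb E|V|^2-\mathbb E\langle V,\mathbb E[N\mid Z]\rangle\Big).$$

The right side does not depend on $i$. The deviation saves $r_j(2\eta-\eta^2)\mathbb E|V|^2$ in accuracy loss, and it is not profitable. Dividing by $\eta$ and letting $\eta\to0$ gives

$$\frac{2\beta}{\beta_j}\,\mathbb E|V_j|^2\le\mathbb E|V_j|^2-\mathbb E\langle V_j,\mathbb E[N\mid Z]\rangle .$$

As $\beta_j\le\beta$, we obtain $\mathbb E|V_j|^2\le-\mathbb E\langle V_j,\mathbb E[N\mid Z]\rangle$.

Now sum over $j$ and put $\bar V=\sum_jV_j$. The $V_j$ are orthogonal to each other and to $N$, so

$$\mathbb E|\bar V|^2\le\mathbb E\big\langle\bar V,\ \tfrac12N-\mathbb E[N\mid Z]\big\rangle .$$

Expanding the square shows that $\mathbb E|\tfrac12N-\mathbb E[N\mid Z]|^2=\tfrac14\mathbb E|N|^2=\beta k/4$. The Cauchy–Schwarz inequality gives $\mathbb E|\bar V|^2\le\beta k/4$.

**Existence.** Under a finitely supported prior, a strategy is a finite list of centered distributions. A strategy with $\mathbb E|V_j|^2>\beta_jH(x)$, where $H$ is Shannon entropy, is always worse than truthful reporting. The remaining strategies form a convex, weakly compact set, because bounded second moments give tightness and preserve the means in the limit.

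Gaussian smoothing turns weak convergence of strategies into total variation convergence of the conditional laws of $Z$. Since $x_i$ takes finitely many values, $I(x_i;Z)$ is jointly continuous in the strategies. It is also convex in each strategy, since mutual information is convex in the channel. The term $\mathbb E|V_j|^2$ is affine, is lower semicontinuous, and depends only on $j$'s strategy. Best responses therefore have nonempty convex values and a closed graph. The Kakutani–Fan–Glicksberg fixed point theorem [18] gives an NE. ∎

**Remark 1.** Suppose each $V_j$ must be independent of the data, as in [1]. If $Z$ is the result when $j$ is truthful, then $h(Z+V_j)\ge h(Z)$, and the conditional form of (7) bounds the drop in $I(x_i;Z)$ by $\mathbb E|V_j|^2/(2\sigma^2)$. So $\sigma^2=\beta/2$ makes truthfulness dominant, with error $\beta k/2$. The extra factor $\sqrt k$ in Theorem 2 comes from data-dependent randomization.

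### 8.2 Proof of the Lower Bound in Theorem 2

We work with general subspaces. Fix a robustly truthful $M$ with finite error. A vector of $E_j$ is identified with the element of $\mathcal X$ that is zero outside coordinate $j$.

We first extend the equilibrium condition to continuous priors.

**Lemma 2.** *Let $X\in\mathcal X$ and $V\in E_j$ be random, with $\mathbb E[V\mid X]=0$ and $\mathbb E|V|^2<\infty$. Let $Z\sim M_X$ and $Z'\sim M_{X+V}$, and put*

$$\Delta=\mathbb E|Z'-\theta(X)|^2-\mathbb E|Z-\theta(X)|^2 .$$

*If every $X_i$ is atomless, then*

$$I(X;Z)\le I(X;Z')+\Delta/\beta_j. \tag{8}$$

*If $X_j$ is atomless and the other coordinates are constant, then (8) holds with $s_{jj}/r_j$ in place of $\beta_j$.*

*Proof.* Draw independent copies $X^1,\dots,X^n$ of $X$, and take their empirical distribution as the prior. Almost surely, each atomless coordinate determines the whole profile under this prior. So each such coordinate has the same leakage as the profile, and reporter $j$ can use the conditional law of $V$ given $X$ as his randomizer. The NE condition gives the claimed inequality for the empirical prior.

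Let $n\to\infty$. The empirical value of $\Delta$ converges by the law of large numbers. Write $M'_x$ for the law of $Z'$ given $X=x$. The empirical information after the deviation is at most $\frac1n\sum_lD(M'_{X^l}\|\operatorname{law}(Z'))$, which tends to $I(X;Z')$.

For any finite quantization $[Z]$ of the output, the empirical information before the deviation is at least its quantized version, which tends to $I(X;[Z])$. The supremum of this over quantizations is $I(X;Z)$. ∎

**Lemma 3.** *Let $W\in\mathcal X$ have independent, nonconstant, centered Gaussian coordinates $W_i$. For $X=y+W$ and $Z\sim M_X$, the function $J(y)=I(X;Z)$ is bounded on $\mathcal X$.*

*Proof.* Independence gives $I(X;Z)\le\sum_{j\in\mathcal R}I(X_j;Z\mid X_{-j})$. Fix the value of $X_{-j}$, and apply the second part of Lemma 2 with $V$ an independent copy of $W_j$. Then $I(X_j;Z')\le I(X_j;X_j+V)\le\frac k2\log2$ and $\Delta\le2\operatorname{err}(M)+2\,\mathbb E|W_j|^2$. Neither bound depends on $y$ or $X_{-j}$. ∎

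**Averaging over locations.** A mechanism could discourage a deviation by being less accurate at some reports. We remove this effect by averaging over translations, as in the classical Hunt–Stein argument.

Let $Y\sim\mathcal N(0,R^2I)$ on $\mathcal X$, and let $R\to\infty$. For each fixed $w$, the total variation distance between $Y+w$ and $Y$ tends to zero. Suppose $\omega$ is independent of $Y$, and $|F(y,\omega)|$ is bounded by an integrable function of $\omega$. Dominated convergence gives, for any shift $w(\omega)$,

$$\mathbb EF(Y+w(\omega),\omega)=\mathbb EF(Y,\omega)+o(1). \tag{9}$$

Pass to a subsequence along which $\mathbb E[(Z-\theta(Y))(Z-\theta(Y))^\top]$, with $Z\sim M_Y$, converges to a matrix $\Sigma_0$. Then $\operatorname{tr}\Sigma_0\le\operatorname{err}(M)$. By (9), the limit is unchanged if $Y$ is replaced by $X=Y+W$ with $W$ independent of $Y$.

Let $\operatorname{mse}(x)$ and $b(x)$ be the mean squared error and the bias of $M_x$. Both are bounded, and

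$$\Delta=\mathbb E\big[\operatorname{mse}(X+V)-\operatorname{mse}(X)+2\langle V,b(X+V)\rangle+|V|^2\big].$$

If $(W,V)$ is independent of $Y$ and $\mathbb EV=0$, then (9) gives

$$\Delta=\mathbb E|V|^2+o(1). \tag{10}$$

The following proposition is the core of the lower bound. Here $\|\cdot\|_F$ is the Frobenius norm.

**Proposition 2.** *Let $j\in\mathcal R$. Let $A:\mathbb R^m\to E_j$ and $L:\mathbb R^k\to\mathbb R^m$ be linear, with $LA=I_m$ and $\operatorname{tr}(L\Sigma_0L^\top)\le m$. Then*

$$\lambda:=\frac{\|A\|_F^2}{m\beta_j}\ \ge\ \frac{\sqrt m}{840}.$$

*Proof.* Let $\xi$ and $\zeta$ be standard Gaussian vectors in $\mathbb R^m$. For $i\ne j$, let $W_i$ be $\eta$ times a standard Gaussian vector in $E_i$, where $\eta>0$ is small. All these vectors and $Y$ are independent. The proof has five steps.

*Step 1: a constant lower bound.* In this step take $W_j=\tau A\zeta$, $X=y+W$, and $V=\sqrt e\,A\xi$. The function $J_1(y)=I(X_{-j};Z)$ is bounded by Lemma 3. The chain rule gives

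$$I(X;Z)=J_1(y)+I(\zeta;Z\mid X_{-j}),\qquad I(X;Z')\le\mathbb EJ_1(y+V)+\tfrac m2\log(1+\tau^2/e).$$

For the inequality, we reveal $V$ in the term $I(X_{-j};Z')$ and use data processing in the term $I(\zeta;Z'\mid X_{-j})$.

Insert these in (8) and average over $y=Y$. The $J_1$ terms cancel up to $o(1)$ by (9). From $(Y,X_{-j},Z)$ one can compute $\zeta+L(Z-\theta(X))/\tau$. The rate-distortion bound therefore gives $I(\zeta;Z\mid X_{-j},Y)\ge\frac m2\log\tau^2-o(1)$. With (10),

$$\frac m2\log\frac{\tau^2}{1+\tau^2/e}\le e\lambda m .$$

Letting $\tau\to\infty$ gives $\lambda\ge1/(2e)$. This proves the proposition for $m<900$.

*Step 2: a rare cluster between two common ones.* From now on $W_j=A\zeta$. Let $P_y$ be the law of the output on input $y+W$, and let $J$ be as in Lemma 3. By data processing,

$$d(y,a):=D(P_y\|P_{y+Aa})\le|a|^2/2 .$$

Fix $y$, a value of $\xi$, and $0<\delta\le t\le1$. Put

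$$v=\delta A\xi,\qquad Q=\tfrac12\big(P_{y+tA\xi}+P_{y-tA\xi}\big).$$

Let $B$ be a bit with $\Pr(B=1)=p$. If $B=0$, let $X=y\pm tA\xi+W$ and $V=0$. If $B=1$, let $X=y+W$ and $V=\pm v$. The signs are fair and independent of everything else.

The quantity $J_0=I(X;Z\mid B=0)$ is at most $\log2+\sup J$, so it is finite. We have

$$I(X;Z)=I(X,B;Z)=I(B;Z)+pJ(y)+(1-p)J_0 .$$

Adjoining $B$ to $X$, revealing the sign of $V$, and using (4), we also have

$$I(X;Z')\le\frac p2\sum_\pm\big[D(P_{y\pm v}\|Q)+J(y\pm v)\big]+(1-p)J_0 .$$

The change in squared error is $p\,\Delta(y,v)$, where $\Delta(y,v)$ is the change conditional on $B=1$. Since $Q\ge\frac12P_{y\pm tA\xi}$,

$$D(P_{y\pm v}\|Q)\le\log2+d\big(y\pm v,\pm(t-\delta)\xi\big).$$

Apply (8), cancel $J_0$, divide by $p$, and let $p\to0$ using (4). This gives

$$D(P_y\|Q)+J(y)\le\log2+\frac12\sum_\pm\Big[d\big(y\pm v,\pm(t-\delta)\xi\big)+J(y\pm v)\Big]+\frac{\Delta(y,v)}{\beta_j}. \tag{11}$$

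*Step 3: the two common clusters have similar likelihoods.* Fix $y$, and let $Z\sim P_y$ be the output on $y+W$. Define

$$g(a)=\log\frac{dP_{y+Aa}}{dP_y}(Z)=\log\mathbb E\big[e^{\langle a,\zeta\rangle-|a|^2/2}\,\big|\,Z\big].$$

Almost surely $\mathbb E[e^{|\zeta|^2/4}\mid Z]<\infty$, so $g$ is smooth in $a$. Its gradient is the conditional mean of $\zeta-a$ given $Z$ in the model where $\zeta\sim\mathcal N(a,I_m)$. By Jensen's inequality,

$$\mathbb E_{P_{y+Aa}}\,e^{|\nabla g(a)|^2/4}\le2^{m/2}.$$

Inequality (3) transfers this bound to $P_y$:

$$\mathbb E_{P_y}|\nabla g(a)|^2\le4d(y,a)+2m\log2\le2|a|^2+2m\log2 .$$

Hence $\mathbb E|\nabla g(t\xi)|^2\le4m$, where $\xi$ is now random and independent of $Z$.

For fixed $Z$, the function $f(\xi)=\frac12(g(t\xi)-g(-t\xi))$ is odd, so its mean is zero. The Poincaré inequality gives $\mathbb Ef^2\le4t^2m$, and thus $\mathbb E|f|\le2t\sqrt m$. Also,

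$$\log\frac{dQ}{dP_y}(Z)\le\max_\pm g(\pm t\xi)=\tfrac12\big(g(t\xi)+g(-t\xi)\big)+|f(\xi)| .$$

Taking expectations yields

$$\mathbb E_\xi D(P_y\|Q)\ge\mathbb E_\xi\,d(y,t\xi)-2t\sqrt m. \tag{12}$$

Let $K(t)=\mathbb E\,d(Y,t\xi)$. Average (11) over $Y$ and $\xi$, and use (9), (10), and (12). The $J$ terms cancel up to $o(1)$, and we obtain

$$K(t)-K(t-\delta)\le2t\sqrt m+\log2+\lambda m\delta^2+o(1).$$

For an integer $n\ge1$, take $\delta=1/n$ and sum over $t=1/n,2/n,\dots,1$. Since $K(0)=0$,

$$K(1)\le(n+1)\sqrt m+n\log2+\lambda m/n+o(1). \tag{13}$$

*Step 4: accuracy makes $K(1)$ large.* Now let $X=Y+A\xi+W$ and $Z\sim M_X$. By (9) and the symmetry of $\xi$,

$$K(1)=\mathbb E\,D(P_{Y+A\xi}\|P_Y)+o(1)\ge I(\xi;Z\mid Y)+o(1).$$

Estimate $\xi$ by $\hat\xi=\frac12L(Z-\theta(Y))$. With $W'=\sum_{i\in\mathcal R\setminus\{j\}}W_i$,

$$\xi-\hat\xi=\tfrac12(\xi-\zeta)-\tfrac12L\big(W'+Z-\theta(X)\big).$$

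The two terms are independent, because $X$ depends on $(\xi,\zeta)$ only through $\xi+\zeta$. Therefore

$$\mathbb E|\xi-\hat\xi|^2\le\tfrac12m+\tfrac14\big(\sqrt m+O(\eta)\big)^2+o(1).$$

Since $\frac12\log\frac43>\frac17$, the rate-distortion bound gives $K(1)\ge m/7-o(1)$ when $\eta$ is small enough.

*Step 5: combining the bounds.* Step 4 and (13) show that for every integer $n\ge1$,

$$m/7\le(n+1)\sqrt m+n\log2+\lambda m/n .$$

For $m\ge900$, take $n=\lfloor\sqrt m/30\rfloor$. Then $(n+1)\sqrt m\le m/15$ and $n\log2\le m/900$. These two terms sum to less than $m/14$. Hence $\lambda\ge n/14\ge\sqrt m/840$. ∎

To finish the proof of Theorem 2, choose $j$ with $\beta_j=\beta$. For any $a>0$ with $a^2>\operatorname{err}(M)/k$, apply Proposition 2 with $m=k$, $A=aI$, and $L=I/a$. This gives $a^2\ge\beta\sqrt k/840$, and so $\operatorname{err}(M)\ge\beta k^{3/2}/840$. ∎

**Remark 2.** If biased reports are allowed, Lemma 2 holds without the condition $\mathbb E[V\mid X]=0$. In Step 2, we can then use the single common cluster $Q=P_{y+tA\xi}$ and the move $V=v$. The term $\log2$ and the loss in (12) disappear, while (10) still applies after averaging over $\xi$. We get $m/7\le\lambda m/n$ for every $n$, which is impossible. Maps $A$ and $L$ as in Proposition 2 exist whenever $\operatorname{err}(M)<\infty$ (take $m=1$ and $A$ large). So no mechanism with finite error is robustly truthful against arbitrary misreports.

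### 8.3 Proof of Theorem 3

**Lower bound.** Take $M$ and $\Sigma_0$ as in Section 8.2, and let $\Sigma=\Sigma_0+\gamma I$ with $\gamma>0$. Fix $j$ and $m\le\dim E_j$. Let $u_i\in E_j$ be orthonormal eigenvectors for the eigenvalues $c_{j,i}$.

Let $A$ have columns $u_i/\sqrt{c_{j,i}}$ for $i\le m$, and let $L=A^\top\Sigma^{-1}$. Then $LA=L\Sigma L^\top=I_m$ and $\|A\|_F^2\le m/c_{j,m}$. Proposition 2 gives

$$c_{j,m}\le\frac{840}{\beta_j\sqrt m}.$$

Since $\sum_{i\le m}i^{-1/2}\le2\sqrt m$, the matrix $1680\,\Sigma$ is feasible in (6). Letting $\gamma\to0$ gives $\Gamma\le1680\operatorname{err}(M)$.

**Construction of the noise.** Let $\Sigma$ be feasible in (6), and put $\rho=2+\sqrt{2\log4q}$. Split each $E_j$ into the orthogonal blocks

$$E_{j,l}=\operatorname{span}\{u_i:2^l\le i<2^{l+1}\},\qquad l\ge0,$$

where the $u_i$ are its eigenvectors for this $\Sigma$. Equal subspaces receive the same blocks. Let $\Pi_{j,l}$ be the orthogonal projection onto $\Sigma^{-1/2}E_{j,l}$, which has dimension at most $2^l$. Define

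$$\mathcal K=\{a:|\Pi_{j,l}a|\le\rho\,2^{l/2}\text{ for all }j,l\},\qquad \varphi_0(w)=\tfrac12|w|^2-\tfrac12\operatorname{dist}(w,\mathcal K)^2 .$$

The set $\mathcal K$ is symmetric and convex, and it is bounded because the $E_j$ span $\mathbb R^k$. The gradient $\nabla\varphi_0$ is the nearest-point projection onto $\mathcal K$, so it is bounded and 1-Lipschitz. Let $N_0$ have density proportional to $e^{-\varphi_0}$. The collector adds

$$N=\sqrt{12\rho}\ \Sigma^{1/2}N_0 .$$

**Error.** Let $G\sim\mathcal N(0,I_k)$, and define $\mathcal K_0$ like $\mathcal K$ with $\rho-1$ in place of $\rho$. By concentration and a union bound,

$$\Pr(G\notin\mathcal K_0)\le q\sum_{l\ge0}(4q)^{-2^l}<\tfrac12 .$$

The set $\mathcal K$ contains the unit neighborhood of $\mathcal K_0$. Hence $T=\operatorname{dist}(G,\mathcal K)$ satisfies $\Pr(T>t)\le e^{-(t+1)^2/2}$.

Relative to the law of $G$, the law of $N_0$ has density $e^{T^2/2}/\mathbb Ee^{T^2/2}$. The denominator is finite and at least one. Thus

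$$D\big(\operatorname{law}(N_0)\,\|\operatorname{law}(G)\big)\le\mathbb E\big[\tfrac12T^2e^{T^2/2}\big]\le\int_0^\infty\big(t+\tfrac12t^3\big)e^{-t-1/2}\,dt=4e^{-1/2}.$$

For a unit vector $u$, apply (3) to $F(w)=\langle u,w\rangle^2/4$. This gives $\mathbb E\langle u,N_0\rangle^2\le16e^{-1/2}+2\log2<12$. Therefore $\mathbb E|N|^2\le144\rho\operatorname{tr}\Sigma$.

**Truthfulness.** Integration by parts gives $\mathbb E(\partial_b\varphi_0(N_0))^2=\mathbb E\,\partial_b^2\varphi_0(N_0)\le|b|^2$. For $v\in E_j$, write $v=\sum_lv_l$ with $v_l\in E_{j,l}$, and set $b_l=\Sigma^{-1/2}v_l/\sqrt{12\rho}$. Since $\nabla\varphi_0$ takes values in $\mathcal K$, the noise $N$ satisfies

$$\alpha(v_l)\le|b_l|,\qquad \varepsilon(v_l)\le\rho\,2^{l/2}|b_l| .$$

Feasibility in (6) implies $c_{j,m}\le1/(\beta_j\sqrt m)$, so $|b_l|^2\le2^{-l/2}|v_l|^2/(12\rho\beta_j)$. The left side of (5) is therefore at most

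$$\rho\sum_{l,l'}2^{\min(l,l')/2}|b_l||b_{l'}|\ \le\ \frac1{12\beta_j}\sum_{l,l'}2^{-|l-l'|/4}|v_l||v_{l'}|\ \le\ \frac{|v|^2}{\beta_j}.$$

The last step uses $2|v_l||v_{l'}|\le|v_l|^2+|v_{l'}|^2$ and $\sum_{d\in\mathbb Z}2^{-|d|/4}<12$. By Lemma 1, truthful reporting is dominant. Taking the infimum over feasible $\Sigma$ completes the proof. ∎
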